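# THE EXACT MODULUS CONDITION FOR WEAK CONVERGENCE OF CONDITIONALLY CENTRED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We consider weighted multivariate empirical processes whose summands are adapted to a filtration and centred by their conditional expectations. Assume a Lindeberg condition, convergence of the conditional covariances, and a bound on the conditional second moments of marginal increments in terms of a concave modulus $\omega$. We prove that these assumptions guarantee weak convergence in the uniform norm if and only if
$$\sum_{p\ge0}\Big(\sum_{m_p\le l<m_{p+1}}\omega(2^{-l})\Big)^{1/2}<\infty,\qquad m_0=0,\quad m_{p+1}=2^{m_p}.$$
This condition is strictly weaker than the bracketing entropy condition and strictly stronger than Dini's condition. If it fails, there is a stationary ergodic counterexample. For the conditionally centred empirical distribution function in a fixed dimension, we also find the order of the largest possible expected supremum for every $\omega$ and every sample size.

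## 1. INTRODUCTION

Lachout [11, Theorem 2] proves convergence in the Skorohod space $D_d$ for weighted sums of indicators of orthants. His observations are independent, the weights and arguments are non-random, and probabilities of rectangles are dominated linearly by fixed measures. For independent summands, general criteria are available in Pollard [17] and in van der Vaart and Wellner [19, Section 2.11].

Dependent summands with martingale structure were studied by Levental [12], Koul and Ossiander [9], Koul and Stute [10] and Escanciano [6]. The result closest to ours is Nishiyama's extension [14, 15] of Ossiander's bracketing theorem [16] to martingales. If the conditional probability of an interval of length $h$ is at most $\omega(h)$, its entropy condition for grid partitions reads
$$\sum_{k\ge0}\big(2^k\omega(2^{-2^k})\big)^{1/2}<\infty. \tag{1}$$
Similar restrictions on conditional laws occur in online learning. Blanchard and Kpotufe [3] and Blanchard, Shetty and Rakhlin [4] use them to characterize learnability and to bound regret.

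We remove independence from Lachout's theorem and determine exactly which concave moduli can replace his linear domination. Condition (1) turns out not to be necessary. Ordinary chaining counts the variance of each observation at every scale, whereas we count it once in each block of scales between $m_p$ and $m_{p+1}$. A lower bound shows that the contributions of different blocks can add up. The argument uses the structure of orthants, and we make no claim for the abstract index sets of [14].

Several tools are borrowed. The adaptive truncation is Ossiander's [16], and we tune it by accumulated variance as in [1]. Covers by predictable sequences appear in [2], [18] and [5]. The binary search with repeated queries in the lower bound goes back to [13] and [2].

The notation is as follows.

- $I(\cdot)$ is an indicator. Inequalities between vectors hold in every coordinate.
- $\|X\|$ is the supremum of $|X|$ over $[0,1]^d$.
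- $X_n\Rightarrow W$ means weak convergence in $\ell^\infty([0,1]^d)$, in the sense of [19], to a process with continuous trajectories. For processes in $D_d$ it implies convergence in $D_d$.
- An array $\zeta_{Nn}\ge0$ is *negligible* if $\lim_{N\to\infty}\limsup_{n\to\infty}\mathsf P(\zeta_{Nn}>\varepsilon)=0$ for all $\varepsilon>0$.
- $c$ and $C$ are positive constants which may change from line to line.

## 2. MAIN RESULTS

For each $n$ let $(\mathcal F_{in})_{i\in\mathbb Z}$ be a filtration, and write $\mathsf E_i=\mathsf E[\,\cdot\mid\mathcal F_{in}]$. The processes under study are
$$X_n(t)=\sum_{i=1}^n\big(Z_{in}(t)-\mathsf E_{i-1}Z_{in}(t)\big),\qquad Z_{in}(t)=\sum_j a_{ijn}I\big(\xi_{in}<\varphi_{ijn}(t)\big), \tag{2}$$
where $t\in[0,1]^d$ and $j$ runs over a finite set depending on $i$ and $n$. The $\nu$-th coordinate of $\varphi_{ijn}(t)\in\mathbb R^d$ is a nondecreasing left-continuous function of $t^\nu$ alone. The vector $\xi_{in}$, the weights $a_{ijn}$ and the functions $\varphi_{ijn}$ are $\mathcal F_{in}$-measurable, and $A_{in}=\sum_j|a_{ijn}|$ is square integrable.

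The centring is computed from regular conditional distributions. Hence $X_n$ is continuous from below, and suprema may be taken over rational points. We fix an integer $r\ge1$, the lag at which the assumptions are imposed.

**Definition 1.** Let $x^{[\nu]}$ be the point with $\nu$-th coordinate $x$ and all other coordinates $1$. For $x\in[0,1]$ and an interval $J\subset[0,1]$ put
$$R_{in}(x)=\sum_{\nu=1}^d\sum_j|a_{ijn}|\,I\big(\xi_{in}<\varphi_{ijn}(x^{[\nu]})\big),$$
$$\Delta_{in}(J)=\sup_JR_{in}-\inf_JR_{in},\qquad v_{in}(J)=\mathsf E_{i-r}\Delta_{in}(J)^2 .$$

The function $R_{in}$ is nondecreasing and $0\le R_{in}\le dA_{in}$. Changing one coordinate at a time gives
$$|Z_{in}(t)-Z_{in}(s)|\le\sum_{\nu=1}^d|R_{in}(t^\nu)-R_{in}(s^\nu)|. \tag{3}$$

**Definition 2.** Let $m_0=0$ and $m_{p+1}=2^{m_p}$. Let $\mathcal P_k$, $k\ge0$, be successively finer non-random partitions of $[0,1]$ into at most $2^{2^k}$ intervals, called cells. They may depend on $n$. Put
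$$\Gamma_{pn}=\max\sum_{k=m_p}^{m_{p+1}}\Big(2^k\max_{J\in\mathcal P_k}\sum_{u_k<i\le u_{k+1}}v_{in}(J)\Big)^{1/2}, \tag{4}$$
where the outer maximum is over integers $0\le u_{m_p}\le\dots\le u_{m_{p+1}+1}\le n$.

**Theorem 1.** Suppose that the processes (2) satisfy the following conditions.

(i) For every $\varepsilon>0$, $\sum_i\mathsf E_{i-r}A_{in}^2I(A_{in}>\varepsilon)\to0$ in probability.

(ii) For all $s,t$, the sum $\sum_i\operatorname{cov}(Z_{in}(s),Z_{in}(t)\mid\mathcal F_{i-1,n})$ tends in probability to a constant $H(s,t)$.

(iii) $\sum_iv_{in}([0,1])=O_P(1)$, and the array $\max_{0<j<N}\sum_iv_{in}\big([\frac{j-1}N,\frac{j+1}N]\big)$ is negligible.

(iv) For some choice of partitions, the array $\sum_{p\ge N}\Gamma_{pn}$ is negligible.

Then $X_n\Rightarrow W$, a centred Gaussian process with covariance $H$.

For $r=1$ and the brackets supplied by (3), the condition of [14] requires $\max_{J\in\mathcal P_k}\sum_{i\le n}v_{in}(J)\le O_P(1)\,\varepsilon_k^2$ uniformly in $k$, with $\sum_k2^{k/2}\varepsilon_k<\infty$. This implies (iv). The gain in (4) is that the time intervals are disjoint.

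**Definition 3.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Write $\omega_l=\omega(2^{-l})$ and $B_p=\{m_p,\dots,m_{p+1}-1\}$. For $L=0,1,\dots,\infty$ put
$$S_p(L)=\sum_{l\in B_p,\ l<L}\omega_l,\qquad \Theta_L(\omega)=\sum_{p\ge0}\sqrt{S_p(L)} .$$

**Theorem 2.** Let $\omega$ be a modulus.

(a) Let $\Theta_\infty(\omega)<\infty$ and assume (i) and (ii). Suppose that there are an atomless probability measure $\mu$ on $[0,1]$ and random variables $c_{in}\ge0$ such that, for all $0\le x<y\le1$,
$$\mathsf E_{i-r}\big(R_{in}(y)-R_{in}(x)\big)^2\le c_{in}\,\omega\big(\mu[x,y]\big)\ \text{ a.s.},\qquad \sum_{i=1}^nc_{in}=O_P(1). \tag{5}$$
Then $X_n\Rightarrow W$, a centred Gaussian process with covariance $H$.

(b) Let $\Theta_\infty(\omega)=\infty$. Then there is a stationary ergodic real sequence $(\xi_i)$, adapted to a filtration $(\mathcal F_i)$, for which
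$$X_n(t)=n^{-1/2}\sum_{i=1}^n\big(I(\xi_i<t)-\mathsf P(\xi_i<t\mid\mathcal F_{i-1})\big) \tag{6}$$
satisfies (i), (ii) and (5) with $r=1$, $c_{in}=1/n$ and Lebesgue measure $\mu$, while $\|X_n\|\to\infty$ in probability along a subsequence.

The condition $\Theta_\infty(\omega)<\infty$ is thus exact for the class of processes described by (i), (ii) and (5). An individual process may converge without it. The same series also governs finite samples.

**Theorem 3.** For a modulus $\omega$, let $M_n(\omega)$ be the supremum of $\mathsf E\|X_n\|$ for the process (6), taken over all filtrations and all adapted vectors $\xi_1,\dots,\xi_n$ in $\mathbb R^d$ with
$$\mathsf P(x\le\xi_i^\nu<y\mid\mathcal F_{i-1})\le\omega(y-x),\qquad 0\le x<y\le1,\quad \nu=1,\dots,d. \tag{7}$$
Put $\rho_n(\omega)=\inf_{0\le L<\infty}\{\Theta_L(\omega)+\sqrt n\,\omega_L\}$. Then for all $n\ge1$
$$c\,\rho_n(\omega)\le M_n(\omega)\le C\rho_n(\omega),$$
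where $c$ is absolute and $C$ depends only on $d$.

The three theorems are proved in Section 4.

## 3. APPLICATIONS

Cases 1 and 2 relate the results to the theory for independent summands. Case 3 uses the lag, and Case 4 compares the conditions on $\omega$.

**Case 1.** Let $r=1$ and let $a_{ijn}$, $\varphi_{ijn}$ be $\mathcal F_{i-1,n}$-measurable. Suppose that, for all $\nu$ and $x<y$, the events
$$D_j^\nu=\{\xi_{in}<\varphi_{ijn}(y^{[\nu]})\}\setminus\{\xi_{in}<\varphi_{ijn}(x^{[\nu]})\}$$
satisfy $\mathsf P(D_j^\nu\mid\mathcal F_{i-1,n})\le c_{ijn}\,\omega(\mu[x,y])$. Then the inequality in (5) holds with $c_{in}=d^2A_{in}\sum_j|a_{ijn}|c_{ijn}$. If for each $\nu$ the events $D_j^\nu$ are a.s. disjoint, it holds with $c_{in}=d^2\sum_ja_{ijn}^2c_{ijn}$. In particular, Theorem 2(a) contains [11, Theorem 2].

*Proof.* We have $R_{in}(y)-R_{in}(x)=\sum_{\nu,j}|a_{ijn}|I(D^\nu_j)$, and both bounds follow from the Cauchy–Schwarz inequality.

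In the setting of [11], take $\omega(h)=h$. Let $\mu$ be the normalized sum of Lebesgue measure and the $d$ dominating measures of [11] that belong to rectangles with one free coordinate. Conditions (4) and (6) of that paper give the present assumptions, and the first half of its condition (5) bounds $\sum_ic_{in}$. Its conditions (7) and (8) give our (i) and (ii). □

**Case 2.** If the triples $(\xi_{in},(a_{ijn})_j,(\varphi_{ijn})_j)$ are independent of $\mathcal F_{i-1,n}$, then (iii) implies (iv). No modulus is needed, in agreement with the known theory [17].

*Proof.* The function $G(x)=\sum_i\mathsf E\,\Delta_{in}([0,1])(R_{in}(x)-R_{in}(0))$ is nondecreasing. By (iii) its values lie in an interval $[0,C]$ independent of $n$. Moreover $\sum_iv_{in}(J)\le\sup_JG-\inf_JG$. Let $\mathcal P_k$ consist of the nonempty preimages under $G$ of $2^{2^k}$ equal subintervals of $[0,C]$. Then $\Gamma_{pn}\le\sum_{k=m_p}^{m_{p+1}}(C2^{k-2^k})^{1/2}$. □

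**Case 3.** Let $(e_i,U_i)_{i\in\mathbb Z}$ be a stationary ergodic sequence of regression errors and regressors, with $U_i\in[0,1]^d$. Put $\mathcal F_i=\sigma(e_j,U_{j+1}:j\le i)$ and assume $\mathsf E_0e_1=0$ and $\mathsf Ee_1^2<\infty$. Suppose that
$$\mathsf E_{1-r}\,e_1^2I(x\le U_1^\nu<y)\le b_1\,\omega(y-x)$$
for all $\nu$ and $0\le x<y\le1$, where $r\ge2$, $b_1$ is integrable and $\mathcal F_{1-r}$-measurable, and $\Theta_\infty(\omega)<\infty$. Then
$$n^{-1/2}\sum_{i=1}^ne_iI(U_i<t)\Rightarrow W,\qquad H(s,t)=\mathsf E\,e_1^2I(U_1<s\wedge t).$$

*Proof.* This is (2) with the single weight $e_i/\sqrt n$. Condition (i) holds in $L^1$, and (ii) follows from the ergodic theorem. Condition (5) holds with $c_{in}=d^2b_i/n$, where the $b_i$ are the shifts of $b_1$. □

The lag matters here because $U_i$ is known at time $i-1$. For $d=1$, this process is treated in [10] under fourth moments and bounded conditional densities.

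**Case 4.** Condition (1) implies $\Theta_\infty(\omega)<\infty$, which implies Dini's condition $\sum_l\omega_l<\infty$. Neither implication can be reversed.

*Proof.* For $p\ge1$ the block $B_p$ is a union of ranges $2^k\le l<2^{k+1}$. Both implications therefore follow from monotonicity of $\omega$ and subadditivity of the square root.

If $\omega_l\asymp l^{-1}(\log l)^{-\gamma}$, then (1) holds exactly when $\gamma>2$, whereas $\Theta_\infty<\infty$ exactly when $\gamma>1$.

Next, let $\omega(h)$ be a normalized multiple of $\sum_{p\ge1}p^{-2}m_{p+1}^{-1}\min(1,2^{m_{p+1}}h)$. Since $\sum_{l\ge0}\min(1,2^{m-l})=m+2$, Dini's condition holds. But $S_p(\infty)\ge cp^{-2}$, so $\Theta_\infty=\infty$. □

As an example of Theorem 3, if $\omega_l\asymp1/l$, then $\Theta_L\asymp\sqrt{\log L}$ and $M_n(\omega)\asymp\sqrt{\log n}$.

## 4. PROOFS OF THEOREMS

We omit the index $n$ when it is fixed. Let $Y_i$ be $\mathcal F_i$-measurable and $x,y>0$. Then
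$$\mathsf P\Big(\sum_i|Y_i|>x\Big)\le\frac yx+\mathsf P\Big(\sum_i\mathsf E_{i-r}|Y_i|>y\Big), \tag{8}$$
$$\mathsf P\Big(\Big|\sum_i(Y_i-\mathsf E_{i-1}Y_i)\Big|>x\Big)\le\frac y{x^2}+\mathsf P\Big(\sum_i\mathsf E_{i-r}Y_i^2>y\Big). \tag{9}$$
To see this, multiply $Y_i$ by the $\mathcal F_{i-r}$-measurable indicator that the $i$-th partial sum on the right is at most $y$. Then apply the inequalities of Markov and Chebyshev.

The first lemma is a form of Freedman's inequality [7].

**Lemma 1.** Let $Y_i$ be $\mathcal F_i$-measurable, and let $s_1\le\dots\le s_n$ be positive with $s_i$ being $\mathcal F_{i-r}$-measurable. Suppose that, for some $\lambda>0$ and all $i$,
$$|Y_i|\le s_i/\lambda,\qquad\sum_{j\le i}\mathsf E_{j-r}Y_j^2\le s_i^2 .$$
Then for $r'\in\{1,r\}$ and $\sigma,K>0$,
$$\mathsf P\Big(\frac\sigma2<s_n\le\sigma,\ \Big|\sum_i(Y_i-\mathsf E_{i-r'}Y_i)\Big|>r(K+1)\lambda s_n\Big)\le2re^{-K\lambda^2/4}.$$

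*Proof.* Put $D_i=(Y_i-\mathsf E_{i-r'}Y_i)I(s_i\le\sigma)$ and $\theta=\lambda/(2\sigma)$. Then $|\theta D_i|\le1$, $\mathsf E_{i-r}D_i=0$ and $\sum_i\mathsf E_{i-r}D_i^2\le\sigma^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathsf E_{i-r}e^{\pm\theta D_i}\le\exp(\theta^2\mathsf E_{i-r}D_i^2)$.

Let $\Sigma$ be the sum of the $D_i$ over one residue class modulo $r$. Successive conditioning gives $\mathsf Ee^{\pm\theta\Sigma}\le e^{\lambda^2/4}$. On the event in the lemma, some class has $\theta|\Sigma|>(K+1)\lambda^2/4$. Markov's inequality finishes the proof. □

In the next two lemmas, fix $q\ge4$ and put
$$m=m_q,\qquad \Gamma=2^{-m/2}+\sum_{p\ge q}\Gamma_p,\qquad\Omega_m=\Big\{\sum_iv_i([0,1])\le2^m\Big\}.$$
Let $Q_k(x)$ be the cell of $\mathcal P_k$ that contains $x$. A sequence of random cells $(J_i)_{i\le n}$ is called *predictable* if each $J_i$ is $\mathcal F_{i-r}$-measurable.

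The main step is to replace $Q_k(x)$ by a smaller cell as soon as the smaller cell has received appreciable variance. Few cells can do so, and they can be enumerated as time goes on.

**Lemma 2.** There are predictable sequences $(J_{ki}(x))_{i\le n}$, for $k\ge m-1$ and $x\in[0,1]$, with the following properties.

(a) $Q_m(x)=J_{m-1,i}(x)\supset J_{mi}(x)\supset J_{m+1,i}(x)\supset\dots\ni x$.

(b) $\sum_{k\ge m-1}\big(2^k\sum_iv_i(J_{ki}(x))\big)^{1/2}\le9\Gamma$.

(c) For each $k$ there is a fixed list of at most $16^{2^k}$ predictable sequences such that, at almost every outcome in $\Omega_m$, each sequence $(J_{ki}(x))_{i\le n}$ agrees with some member of the list.

*Proof.* Divide the integers $k\ge m$ into stages $[a,b)$ of the forms $[m_p,2m_p)$ and $[2m_p,m_{p+1})$, $p\ge q$. Since $m\ge16$, every stage satisfies
$$b^2\le2^a. \tag{10}$$

Fix a stage. A cell $J\in\mathcal P_j$, $a\le j\le b$, is *marked at time $i$* if $\sum_{i'\le i}v_{i'}(J)>4^{-b}$. Let $\delta_i$ be the largest $j\in[a,b]$ for which $Q_j(x)$ is marked at time $i$, and let $\delta_i=a-1$ if there is none. This variable is $\mathcal F_{i-r}$-measurable and nondecreasing in $i$. Define
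$$J_{ki}(x)=Q_{\max(k,\delta_i)}(x),\qquad a\le k<b.$$
The levels used in the stage lie in $[a,b]$ and are nondecreasing in $k$. With $J_{m-1,i}(x)=Q_m(x)$, this gives (a).

For (b), put $y_j=\sum_{i:\,\delta_i=j}v_i(Q_j(x))$. The sets $\{i:\delta_i=j\}$ are consecutive time intervals, so $\sum_{j=a}^b(2^jy_j)^{1/2}\le\Gamma_p$. The set $\{i:\delta_i<k\}$ is an initial interval during which $Q_k(x)$ is unmarked. Hence
$$\sum_iv_i(J_{ki}(x))\le4^{-b}+\sum_{j=k}^by_j .$$
Using $\sum_{k\le j}2^{k/2}\le4\cdot2^{j/2}$, we find that the stage contributes at most $4(2^{-b/2}+\Gamma_p)$ to the sum in (b). The term $k=m-1$ is at most $\Gamma_q$. Summing over the stages proves (b).

For (c) with $k=m-1$, list the constant sequences with values in $\mathcal P_m$. Now let $a\le k<b$. Since $R_i$ is monotone, $\sum_{J\in\mathcal P_j}v_i(J)\le v_i([0,1])$. Thus on $\Omega_m$ fewer than $2^m4^b\le8^b$ cells of $\mathcal P_j$ are ever marked. Rank the marked cells of each level by their marking time, breaking ties from left to right.

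A member of the list is specified by a cell $Q\in\mathcal P_k$ and integers $z_j\in[0,8^b)$, $k<j\le b$. At time $i$, take the largest $j$ such that $z_j\ge1$ and at least $z_j$ cells of $\mathcal P_j$ are marked. Let $J_i$ be the cell of rank $z_j$ at that level, or $J_i=Q$ if there is no such $j$. This sequence is predictable.

It agrees with $(J_{ki}(x))_i$ when $Q=Q_k(x)$ and $z_j$ is the rank of $Q_j(x)$, with $z_j=0$ if that cell is never marked. By (10) the list has at most $2^{2^k}8^{b^2}\le16^{2^k}$ members. □

Choose a point in every cell. Let $\pi(t)$ be the point whose $\nu$-th coordinate is the chosen point of $Q_m(t^\nu)$.

**Lemma 3.** Put $Y_i^*=d^2A_iI(d^2A_i>8^{-m})$ and let $K\ge1$. On $\Omega_m$, outside an event of probability at most $\exp(-K2^m)$, all rational $t\in[0,1]^d$ satisfy
$$|X_n(t)-X_n(\pi(t))|\le CK\Gamma+\sum_i(Y_i^*+\mathsf E_{i-1}Y_i^*),$$
where $C$ depends only on $d$ and $r$.

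*Proof.* For given $t$, let $\pi_{ki}$ have as coordinates the chosen points of the cells $J_{ki}(t^\nu)$. Put
$$\Delta_{ki}=\sum_\nu\Delta_i(J_{ki}(t^\nu)),\qquad s_{ki}^2=4^{-k}+d\sum_\nu\sum_{i'\le i}v_{i'}(J_{ki'}(t^\nu)).$$
Then $s_{ki}$ is $\mathcal F_{i-r}$-measurable. By predictability and Lemma 2(b),
$$\mathsf E_{i-r}\Delta_{ki}^2\le s_{ki}^2-s_{k,i-1}^2,\qquad\sum_{k\ge m-1}2^{k/2}s_{kn}\le C\Gamma. \tag{11}$$
On $\Omega_m$ we also have $2^{-k}\le s_{kn}\le2d\,2^{m/2}$.

Let $\kappa_i=\inf\{k\ge m-1:\Delta_{ki}>2^{-k/2}s_{ki}\}$, and define
$$U_{ki}=\big(Z_i(\pi_{k+1,i})-Z_i(\pi_{ki})\big)I(\kappa_i>k),\qquad V_{ki}=\Delta_{k+1,i}\,I(\kappa_i=k+1).$$
By (3) and Lemma 2(a),
$$\max(|U_{ki}|,V_{ki})\le\Delta_{ki}I(\kappa_i>k)\le2^{-k/2}s_{ki}. \tag{12}$$
For $M\ge m$, the sum of the $U_{ki}$ over $m-1\le k<M$ equals $Z_i(\pi_{\min(\kappa_i,M),i})-Z_i(\pi(t))$. Considering separately $\kappa_i=m-1$, $m\le\kappa_i\le M$ and $\kappa_i>M$, we obtain
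$$\Big|Z_i(t)-Z_i(\pi(t))-\sum_{k=m-1}^{M-1}U_{ki}\Big|\le Y_i^*+\sum_{k=m-1}^{M-1}V_{ki}+2^{-M/2}s_{Mi}. \tag{13}$$
The definition of $\kappa_i$ and (11) also give
$$\sum_i\mathsf E_{i-r}V_{ki}\le2^{(k+1)/2}\sum_i\frac{s_{k+1,i}^2-s_{k+1,i-1}^2}{s_{k+1,i}}\le2\cdot2^{(k+1)/2}s_{k+1,n}. \tag{14}$$

The variables $U_{ki}$, $V_{ki}$ and $s_{ki}$ depend on $t$ only through the sequences of cells with first indices $m-1,\dots,k+1$. For each of these indices and each coordinate, choose a member of the list in Lemma 2(c). There are at most $2^{16d2^k}$ choices. For each choice define $U_{ki}$, $V_{ki}$, $s_{ki}$ by the formulas above, setting $U_{ki}=V_{ki}=0$ at times when the chosen cells are not nested. Then (12) and the first inequality in (11) remain valid, so Lemma 1 applies with $\lambda=2^{k/2}$.

Apply it, with $C'K$ in place of $K$, to the three sums
$$\sum_i(U_{ki}-\mathsf E_{i-1}U_{ki}),\qquad\sum_i(V_{ki}-\mathsf E_{i-1}V_{ki}),\qquad\sum_i(V_{ki}-\mathsf E_{i-r}V_{ki}). \tag{15}$$
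On $\Omega_m$ at most $Ck$ dyadic values of $\sigma$ are needed. If $C'=C'(d,r)$ is large enough, the total exceptional probability is at most
$$\sum_{k\ge m-1}Ck\,2^{16d2^k}\exp(-C'K2^k/4)\le\exp(-K2^m).$$

These bounds pass to every rational $t$. Indeed, the event that the cells of $t$ agree with a given choice up to time $i$ belongs to $\mathcal F_{i-r}$. On that event the $i$-th terms in (15), including the conditional expectations, agree a.s. Hence on $\Omega_m$, off the exceptional event, each sum in (15) is at most $CK2^{k/2}s_{kn}$ in absolute value, for all $k$ and all rational $t$.

Together with (14) this gives
$$\sum_i(V_{ki}+\mathsf E_{i-1}V_{ki})\le CK\big(2^{k/2}s_{kn}+2^{(k+1)/2}s_{k+1,n}\big).$$
Now centre the expression inside the absolute value in (13), sum over $i$, and use (11). The last term of (13) contributes at most $2n2^{-M/2}s_{Mn}$, which tends to zero as $M\to\infty$. □

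**Proof of Theorem 1.** Let $Y_{in}$ be a fixed linear combination of finitely many values of $Z_{in}$. Then $|Y_{in}|\le CA_{in}$, so (i) and (8) give $\sum_i\mathsf E_{i-1}Y_{in}^2I(|Y_{in}|>\varepsilon)\to0$ in probability. Put $D_{in}=Y_{in}-\mathsf E_{i-1}Y_{in}$. Splitting $Y_{in}$ at the level $\varepsilon$ shows that
$$\mathsf E_{i-1}D_{in}^2I(|D_{in}|>4\varepsilon)\le4\,\mathsf E_{i-1}Y_{in}^2I(|Y_{in}|>\varepsilon).$$
Row sums of martingale differences converge in law to $N(0,\sigma^2)$ if the conditional Lindeberg condition holds and the summed conditional variances tend in probability to the constant $\sigma^2$; see [8, Corollary 3.1 and the remarks after it]. By (ii), the finite-dimensional distributions therefore converge.

Fix $\varepsilon>0$. For fixed $m$ we have $Y_i^*\le8^md^4A_i^2I(d^2A_i>8^{-m})$. By (i) and (8), the last sum in Lemma 3 tends to zero in probability. By (iii), (iv) and Lemma 3 with $K=1$, we can thus choose $q$ so that, for all large $n$,
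$$\mathsf P\Big(\sup_{t\text{ rational}}|X_n(t)-X_n(\pi(t))|>\varepsilon\Big)\le\varepsilon. \tag{16}$$

Call a product of $d$ cells of $\mathcal P_m$ a box. Whenever two boxes contain rational points $s'$ and $t'$, respectively, with $\max_\nu|s'^\nu-t'^\nu|<1/N$, select one such pair. At most $2^{2d2^m}$ pairs are selected. By (3), each satisfies
$$\sum_i\mathsf E_{i-r}\big(Z_i(s')-Z_i(t')\big)^2\le d^2\max_{0<j<N}\sum_iv_i\big([\tfrac{j-1}N,\tfrac{j+1}N]\big).$$
By (iii) and (9), for a large $N$ and all large $n$, all selected pairs satisfy $|X_n(s')-X_n(t')|\le\varepsilon$ with probability at least $1-\varepsilon$.

Combining this with (16), with probability at least $1-2\varepsilon$ we have $|X_n(s)-X_n(t)|\le5\varepsilon$ whenever $\max_\nu|s^\nu-t^\nu|<1/N$. This asymptotic equicontinuity and the convergence of the finite-dimensional distributions give $X_n\Rightarrow W$ by [19, Theorems 1.5.4, 1.5.7 and Addendum 1.5.8]. □

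**Proof of Theorem 2(a).** Condition (iii) follows from (5), since $\mu$ is atomless. Choose nested partitions whose cells of level $k$ have $\mu$-measure $2^{-2^k}$. As the time intervals in (4) are disjoint, the Cauchy–Schwarz inequality gives
$$\Gamma_{pn}^2\le\sum_ic_{in}\sum_{k=m_p}^{m_{p+1}}2^k\omega_{2^k}.$$
For $p\ge1$ we have $2^k\omega_{2^k}\le2\sum_{2^{k-1}\le l<2^k}\omega_l$, and these ranges of $l$ are disjoint subsets of $B_p\cup B_{p+1}$. Hence
$$\Gamma_{pn}\le\Big(2\sum_ic_{in}\Big)^{1/2}\Big(\sqrt{S_p(\infty)}+\sqrt{S_{p+1}(\infty)}\Big). \tag{17}$$
This proves (iv), and Theorem 1 applies. □

The remaining assertions need one construction. It runs many binary searches at the same time. A search at fine scales uses so little probability that a copy of it can run in every cell where a coarser search might end.

**Lemma 4.** For every modulus $\omega$ and every $n$, there are adapted real variables $\xi_1,\dots,\xi_n$ satisfying (7) and a random point $t^*\in[0,1]$ such that the process (6) obeys
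$$X_n(t^*)\ge c\,\rho_n(\omega)-\zeta,\qquad\zeta\ge0,\quad\mathsf E\zeta\le C,$$
with absolute constants $c$ and $C$.

*Proof.* a) *Choice of scales.* Let $L$ be the least nonnegative integer with $n\omega_L^2<S_p(L+1)$, where $p$ is determined by $L\in B_p$. It exists because $0<\omega_l\to0$. Write $S_p=S_p(L)$ for all $p$. The definition of $L$ and the monotonicity of $\omega$ give
$$\rho_n\le2\Theta_L+1,\qquad n\omega_l^2\ge S_p\quad(l\in B_p,\ l<L). \tag{18}$$

Let $q$ be the largest $p\ge4$ with $m_p<L$ and $\omega_{m_p}>m_p^{-1/2}$, and let $q=4$ if there is none. If such a $p$ exists, then $S_{q-1}\ge\frac12m_q^{1/2}$. Since $S_p\le m_{p+1}$, in either case
$$\sum_{p\le q-2}\sqrt{S_p}\le q\sqrt{m_{q-1}}\le C\big(1+\sqrt{S_{q-1}}\big).$$

Call $l\ge4$ *usable* if $l$ is even, $l<L$ and $\omega_l\ge l^{-2}$. For $p\ge3$, let $S_p'$ be the sum of $\omega_l$ over the usable $l\in B_p$. Then $S_p\le2S_p'+4/m_p$. Passing to a residue class modulo 3, we find a finite set $\mathcal A\subset\{p\ge q-1:S'_p>0\}$ whose elements differ by at least 3 and for which
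$$\rho_n\le C\Big(1+\sum_{p\in\mathcal A}\sqrt{S'_p}\Big). \tag{19}$$
If $\mathcal A$ is empty, take $\xi_i=2$ and a constant $\zeta$.

Otherwise let $p_0=\min\mathcal A$. Put $N_{p_0}=1$, and $N_p=m_{p-1}=2^{m_{p-2}}$ for the other $p\in\mathcal A$. These other indices satisfy $p\ge q+2\ge6$ and $m_p<L$, so that $\omega_{m_p}\le m_p^{-1/2}$. Consequently
$$\sum_{p\in\mathcal A}N_p\sqrt{\omega_{m_p}}\le1+\sum_{p\ge6}m_{p-1}m_p^{-1/4}\le2. \tag{20}$$
For $p\in\mathcal A$ and usable $l\in B_p$, put $n_l=\lfloor n\omega_l/S_p'\rfloor$. By (18), the number being rounded is at least $1$. Hence, with sums over the usable $l\in B_p$,
$$\sum_ln_l\le n,\qquad n_l\omega_l\ge\frac{n\omega_l^2}{2S'_p}\ge\frac12,\qquad\sum_l\sqrt{n_l\omega_l/n}\ge\sqrt{S_p'/2}. \tag{21}$$

b) *The observations.* Put $\beta=1/18$. For each $p\in\mathcal A$, divide $[0,1]$ into $N_p$ equal intervals and start one search in each of them. All searches start at time $1$. A search of block $p$ visits the usable $l\in B_p$ in increasing order, spends $n_l$ consecutive times at level $l$, and is idle afterwards.

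Each search keeps a current dyadic interval, initially the one in which it started. On arrival at level $l$, it replaces this interval by its leftmost subinterval of length $2^{-l}$.

At time $i$ we draw a label $\Lambda_i$. It equals a given search $\alpha$, currently at level $l$, with probability $\beta\omega_l$. These probabilities are non-random, and by (20) their sum is at most $2\beta$. With the remaining probability the label is empty. The labels are drawn independently.

Given all labels, the $\xi_i$ are independent. If $\Lambda_i=\alpha$, then $\xi_i$ is uniform on the middle half of the current interval of $\alpha$. If the label is empty, $\xi_i=2$.

On leaving level $l$, the search $\alpha$ computes
$$\eta_{\alpha l}=n^{-1/2}\sum\big(I(\Lambda_i=\alpha)-\beta\omega_l\big),$$
where the sum is over the $n_l$ times spent at that level. It keeps the rightmost quarter of its interval if $\eta_{\alpha l}>0$, and the leftmost quarter otherwise. Let $\mathcal F_i$ be generated by the labels and observations up to time $i$.

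c) *Verification of (7).* Fix a time, and let $l_p$ be the level of block $p$, omitting idle blocks. An interval of length $h$ overlaps at most $hN_p+2$ starting intervals of block $p$. Its conditional probability is therefore at most
$$\beta h\sum_pN_p\omega_{m_p}+4\beta\sum_p\omega_{l_p}\min(1,2^{l_p}h). \tag{22}$$
By monotonicity and concavity, each term of the second sum is at most $\omega(h)$. If $p<p'$, then $p'\ge p+3$, and usability gives
$$\omega_{l_{p'}}\le m_{p'}^{-1/2}\le\tfrac12m_{p+1}^{-2}\le\tfrac12\omega_{l_p},\qquad 2^{l_{p'}}\omega_{l_{p'}}\ge2^{l_{p'}}l_{p'}^{-2}\ge2^{m_{p+1}}\ge2\cdot2^{l_p}\omega_{l_p}.$$
Thus the terms with $2^{l_p}h\ge1$ sum to at most $2\omega(h)$, and so do the remaining terms. Since $h\le\omega(h)$, the expression (22) is at most $18\beta\omega(h)=\omega(h)$.

d) *The point $t^*$.* The final interval of a search of block $p$ is dyadic and has length at least $2^{-m_{p+1}}$. It therefore contains a starting interval of the next block in $\mathcal A$. Begin with the single search of block $p_0$, and select successively the leftmost search $\alpha_p$ whose starting interval lies in the final interval of the previously selected search. Let $t^*$ be the midpoint of the last final interval.

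The point $t^*$ and the centring in (6) are functions of the labels. Hence $X_n(t^*)$ differs from its conditional mean $\bar X$ given the labels by a variable with second moment at most $1$.

The selected search $\alpha_p$ contributes $G_{\alpha_p}$ to $\bar X$, where $G_\alpha=\sum_l\eta_{\alpha l}^+$. This is because $t^*$ lies to the right of the middle half used at level $l$ exactly when $\eta_{\alpha_pl}>0$. Any other search $\alpha$ of block $p$ stays on one side of $t^*$, so it contributes either $0$ or $\sum_l\eta_{\alpha l}$.

For a fixed search $\alpha$ of block $p$, the $\eta_{\alpha l}$ are independent. So both $G_\alpha$ and $\sum_l\eta_{\alpha l}$ have variance at most $\omega_{m_p}$. The mean $g_p=\mathsf EG_\alpha$ is the same for all searches of the block. Put
$$\zeta'=|X_n(t^*)-\bar X|+\sum_\alpha\Big(|G_\alpha-\mathsf EG_\alpha|+\Big|\sum_l\eta_{\alpha l}\Big|\Big).$$
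Then $X_n(t^*)\ge\sum_{p\in\mathcal A}g_p-\zeta'$, and $\mathsf E\zeta'\le5$ by (20).

Finally, $Y=\sqrt n\,\eta_{\alpha l}$ is a centred binomial variable. By (21) its variance satisfies $\sigma^2\ge\beta n_l\omega_l/2\ge\beta/4$. Thus $\mathsf EY^4\le3\sigma^4+\sigma^2\le C\sigma^4$, and Hölder's inequality gives
$$\mathsf EY^+=\tfrac12\mathsf E|Y|\ge\frac{\sigma^3}{2(\mathsf EY^4)^{1/2}}\ge c\sigma. \tag{23}$$
By (21), $g_p\ge c\sqrt{S_p'}$. The lemma follows from (19), with $\zeta=\zeta'+C$. □

**Proof of Theorem 3.** For $d=1$, Lemma 4 gives $M_n\ge c\rho_n-C$. Independent uniform variables also satisfy (7), and for them $\mathsf E|X_n(1/2)|\ge c$ as in (23). The two bounds together yield $M_n\ge c\rho_n$. For $d>1$, append coordinates equal to $-1$.

For the upper bound fix $L\ge0$. Let $M\ge0$ be the least integer with $2^M>L$, and put $N=2^{2^M}$. Let $\mathcal P_k$ be the partition into $2^{2^k}$ equal intervals, closed on the right. Let $g$ take the values $0,\frac1{N-1},\dots,1$ on the successive cells of $\mathcal P_M$, and put $X_n'(t)=X_n(g(t^1),\dots,g(t^d))$. The mesh $1/(N-1)$ is at most $2^{-L}$. Monotonicity of the indicators and (7) therefore give
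$$\|X_n\|\le\|X_n'\|+d\sqrt n\,\omega_L .$$

The process $X'_n$ has the form (2). Take $r=1$ and $J\in\mathcal P_k$. If $k\ge M$, then $v_i(J)=0$. If $k<M$, then $g(J)$ has diameter at most $2^{-2^k}$, so $v_i(J)\le d^2\omega_{2^k}/n$. Since $2^k\le L$ for $k<M$, the derivation of (17) shows that $\sum_{p\ge1}\Gamma_p\le C\Theta_L$.

Choose the least $q\ge4$ with $2^{m_q}\ge d^2$. Then $\Omega_m$ has probability one, and the last sum in Lemma 3 is at most $2\cdot8^md^4$. The map $\pi$ takes at most $2^{d2^m}$ values, and $X_n'$ has variance at most $1$ at each of them. Integrating the tail bound of Lemma 3 over $K$ gives $\mathsf E\|X_n'\|\le C(1+\Theta_L)$, with $C$ depending only on $d$. It remains to take the infimum over $L$ and to note that $\rho_n\ge1$. □

**Proof of Theorem 2(b).** If $\Theta_\infty=\infty$, then $\rho_n\to\infty$, because $\Theta_L\uparrow\infty$ and every $\omega_L$ is positive. Choose sample sizes $n_j$, $j\ge1$, with $\rho_{n_j}\ge4^j$ and $n_{j+1}\ge2^jn_j$.

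Divide $\mathbb Z$ into cycles by a stationary renewal process. A cycle has type $j$ and length $n_j$ with probability $\gamma2^{-j}/n_j$, where $\gamma$ is the normalizing constant. The mean cycle length is $\gamma<\infty$, and the cycle covering time $0$ has type $j$ with probability $2^{-j}$. Given this schedule, fill the cycles with independent copies of the sequences from Lemma 4. Let $\mathcal F_i$ be generated by the whole schedule and by the labels and observations up to time $i$.

The function $F_i(t)=\mathsf P(\xi_i<t\mid\mathcal F_{i-1})$ is the conditional distribution function within the current copy, so (5) holds. Condition (i) is immediate. The sequence $(\xi_i,F_i)$ is stationary and regenerative with finite mean cycle length, hence ergodic. The ergodic theorem gives (ii) with
$$H(s,t)=\mathsf E\big(F_1(s\wedge t)-F_1(s)F_1(t)\big).$$

The cycle covering time $0$ has type less than $j$ with probability $1-2^{1-j}$. Consider the first later cycle of type at least $j$. Its type exceeds $j$ with probability at most $n_j/n_{j+1}\le2^{-j}$. The cycles between these two have expected total length at most $2^jn_j$. Put $T_j=(4^j+2)n_j$. By Markov's inequality, with probability at least $1-2^{2-j}$ the times $1,\dots,T_j$ contain a complete cycle of type $j$.

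On this event, take the first such cycle and its point $t^*$. By Lemma 4 the cycle contributes at least $(c\,4^j-\zeta)/\sqrt{4^j+2}$ to $X_{T_j}(t^*)$, where $\zeta$ has conditional mean at most $C$ given the schedule. Given the schedule and this cycle, the remaining terms form a centred variable with variance at most $1$. Hence $\|X_{T_j}\|\to\infty$ in probability. □
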